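\documentclass[11pt, oneside]{amsart}
\usepackage{geometry}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\partial}
\newcommand{\CI}{\mathrm{CI}}
\newcommand{\Err}{\mathcal{E}}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title[How many stocks does a fictitious monopoly need?]{How many stocks does a fictitious monopoly need?\\ The extraction paths of a Markov oligopoly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Rinc\'on--Zapatero rationalized the feedback rule of a symmetric resource oligopoly by a monopoly with fictitious dynamics. We show that, for smooth equilibria and a finite horizon, this cannot in general be improved to equality of extraction paths, with any finite number of fictitious stocks. Suppose that the Competition Index $\CI$ vanishes on no interval, and that extraction increases with the stock and never exhausts it. Then the equilibrium paths are the unique optima of a monopoly with exponential discounting, whose payoff and dynamics depend only on extraction, if and only if the equilibrium is stationary. We also consider monopolies with $m$ stocks and arbitrary payoffs, in which only the bequest function is adapted to that of the players, with continuously varying terminal stocks. For isoelastic oligopolies with $\CI<1$ we find their least worst--case error exactly. It is proportional to $|\CI|/((1-\CI)m)$.
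\end{abstract}

\maketitle

\section{Introduction}

Juan Pablo Rinc\'on--Zapatero associated in \cite{RZ} a fictitious monopoly with each symmetric oligopoly that extracts a nonrenewable resource using smooth Markov strategies. The question of what an oligopoly maximizes goes back to Slade \cite{Slade} and to the theory of potential games \cite{MS}. For differential games it was studied in \cite{DLLP} and \cite{FH}, where the single agent inherits the law of motion of the game. The distinctive feature of \cite{RZ} is that the law of motion is fictitious too. The relative gap between the true and the fictitious speeds of depletion is called there the Competition Index, $\CI$.

Other recent work on Markov strategies looks for a potential that records every unilateral deviation. Guo and Zhang \cite{GZ} characterize such potentials and show that, under a rank condition, a linear--quadratic game has one only if the costs are identical. Li and Zhang \cite{LZ} give upper bounds for the error of approximate potentials. The absence of a potential does not prevent a single agent from behaving as the equilibrium does. The negative results closest to ours are those of \cite[Appendix C]{RZ}, on undiscounted duopolies with additive externalities, where it is also observed that the true dynamics cannot in general be kept. They concern a monopoly with one stock. We know of no earlier lower bound that allows the single agent an arbitrary number of state variables.

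The equivalence in \cite{RZ} is an equivalence of feedback rules, and one rule produces different histories under different laws of motion. Take $N$ players with logarithmic utility and bequest, horizon $T$ and no discounting. The equilibrium rule is $u(t,x)=x/(1+T-t)$. This rule is also optimal for a monopolist with the same payoff and the fictitious dynamics $\dot z=-u$. Starting from the stock $x$, the monopolist extracts at the constant rate $x/(1+T)$, whereas each oligopolist extracts
\[
\frac{x}{1+T}\left(\frac{1+T-t}{1+T}\right)^{N-1}.
\]
An observer of quantities, or of prices, tells them apart at once. Since the monopolist's stock is already fictitious, it is natural to try to repair this by giving the monopolist more stocks. We ask how many are needed.

The monopoly of \cite[Theorem 1]{RZ} has two properties that keep it from being tautological. Its payoff and dynamics depend on the extraction rate alone, and they do not depend on the bequest function of the players. We show that either property by itself is an obstruction.

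Suppose that the first property is kept, together with exponential discounting. Let $\CI$ vanish on no interval, and consider a smooth equilibrium in which extraction increases with the stock and never exhausts it. Theorem \ref{th:single} says that no finite number of stocks makes the equilibrium paths uniquely optimal, unless the equilibrium is stationary. In that case one stock with the true dynamics is enough. With a positive discount rate, the exception occurs for at most one bequest function, up to an additive constant.

Suppose now that only the second property is kept. The payoff of the monopolist may then be any functional of the plan, and we ask that the optimal plan be unique and that its terminal stocks vary continuously with the players' bequest. For isoelastic oligopolies with $\CI<1$, Theorem \ref{th:exact} gives the least possible error in the logarithm of extraction on $[0,\tau]$, $\tau<T$, in the worst case over a class of smooth concave bequests. With $m$ stocks it is exactly
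\[
\frac1{4m}\,\frac{|\CI|}{1-\CI}\,\log\frac{e^{\sigma T}-1}{e^{\sigma(T-\tau)}-1},
\]
where $\sigma$ is the discount rate divided by the elasticity of marginal utility.\footnote{For $\sigma=0$ the last fraction is $T/(T-\tau)$.} The Competition Index, which was defined through one particular monopoly, thus measures the distance from the oligopoly to all the monopolies of this class. For general symmetric preferences and an unconstrained stock, Theorem \ref{th:general} shows that one stock gives zero error if $\CI\equiv0$, and that otherwise the error is at least of order $1/m$.

Several of our tools are classical. The equation for the equilibrium comes from \cite{RMM} and \cite{RZ}. The positive part of Theorem \ref{th:single} is an inverse optimal problem in the manner of Kurz \cite{Kurz}, and its negative part uses the link between finite sums of products and linear differential equations, see \cite{Neuman}. The use of the Borsuk--Ulam theorem for lower bounds is taken from the theory of widths \cite{DHM}, \cite{Pinkus}, where the widths of Lipschitz classes are well known. The idea of bounding the dimension of an economic mechanism by exchanging its messages is familiar from \cite{MR}. Our description of the set of equilibrium paths is in the spirit of the indeterminacy theorem of \cite{BM}, although here the running payoff is fixed and only the bequest varies.

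Section \ref{S:game} describes the game, and Section \ref{S:question} the two classes of monopolies. Sections \ref{S:single} and \ref{S:all} deal with one class each. Section \ref{S:appl} evaluates the results in the models of \cite{RZ}, and Section \ref{S:concl} concludes. Appendix \ref{AppA} contains three lemmas, and Appendixes \ref{AppB} and \ref{AppC} contain the proofs of Theorems \ref{th:exact} and \ref{th:general}. The equilibria used in these two theorems are constructed, so their existence is not assumed.

\section{The oligopoly game, Nash equilibrium and its outcomes}\label{S:game}

We use the symmetric model of \cite[Section 5.1]{RZ} with a finite horizon $T$.\footnote{Smooth means $\mathcal C^\infty$. Variables in subscripts denote partial derivatives, and a dot denotes the time derivative along a path.} There are $N\ge2$ players, who extract at rates $u^i>0$ from a common stock $y$, so that $\dot y=-\sum_j u^j$. The stock must remain in $X$, which is either $(0,\infty)$ or, in the unconstrained case, $\R$. In the subgame that starts at $y(t)=x$, player $i$ receives
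\[
\int_t^T e^{-r(s-t)}L(u^i,u_{-i})\,ds+e^{-r(T-t)}B(y(T)).
\]
Here $r\ge0$, the functions $L$ and $B$ are smooth, and $L$ is symmetric in $u_{-i}$. A Markov Perfect Nash Equilibrium (MPNE) is a profile of feedback rules from which no player gains by deviating, in any subgame. Let
\[
n(u)=L_{u^1}(u,\ldots,u),\qquad e_1(u)=-\frac{n(u)}{n'(u)},\qquad e_{-1}(u)=-\frac{L_{u^2}(u,\ldots,u)}{n'(u)}.
\]
The following hypotheses hold throughout.
\begin{enumerate}
\item[(H1)] $n'<0$, and $n$ maps $(0,\infty)$ onto itself.
\item[(H2)] For each $u>0$, the function $v\mapsto L(v,u,\ldots,u)-n(u)v$ is maximized at $v=u$.
\end{enumerate}
Hypothesis (H2) holds whenever $L$ is concave in own extraction. The fictitious dynamics and the Competition Index of \cite{RZ} are
\[
f(u)=-Nu+(N-1)\big(e_1(u)-e_{-1}(u)\big),\qquad \CI(u)=\frac{Nu+f(u)}{Nu},
\]
and the equation obtained there for a symmetric interior MPNE is
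\begin{equation}\label{PDE}
u_t+f(u)u_x=-re_1(u),\qquad u(T,x)=\varphi(x):=n^{-1}(B'(x)).
\end{equation}

\begin{definition}
A smooth equilibrium is a smooth positive solution $u$ of \eqref{PDE} on $[0,T]\times X$ such that, for every $(t,x)$, the solution of $\dot y=-Nu(s,y)$, $y(t)=x$, remains in $X$ on $[t,T]$. The path $v(s)=u(s,y(s))$ is the outcome of the subgame $(t,x)$.
\end{definition}

Lemma \ref{lem:verif} in Appendix \ref{AppA} checks that a smooth equilibrium is a MPNE. By \eqref{PDE}, outcomes satisfy
\begin{equation}\label{Hotelling}
\dot v=u_t-Nuu_x=-re_1(v)-Nv\,\CI(v)\,u_x .
\end{equation}
Without its last term, this is Hotelling's rule that $e^{-rs}n(v(s))$ is constant. The last term is present because the stock does not move along the characteristics of \eqref{PDE}.

\section{The question and the admissible monopolies}\label{S:question}

Our problem is the following.

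\emph{Find the least number of stocks with which a single agent chooses the outcomes of the oligopoly as extraction paths. If there is no such number, find how close an agent with $m$ stocks can come.}

Two empty answers must be excluded. An agent with zero payoff finds every path optimal, so we require unique optima. An agent with the true dynamics, no bequest and the payoff $-(v-u(s,z))^2$ has simply been told the equilibrium. Each of the two properties mentioned in the Introduction rules this out. We begin with the first.

\begin{definition}\label{def:aut}
An autonomous monopoly with $m$ stocks is a problem
\[
\max\ \int_t^T e^{-\rho(s-t)}\ell(v(s))\,ds+e^{-\rho(T-t)}b(z(T)),\qquad \dot z=g(v).
\]
Here $\rho\in\R$, the functions $\ell:J\to\R$ and $g:J\to\R^m$ are $\mathcal C^1$ on an open interval $J$, and $b$ is $\mathcal C^1$ on an open set $\mathcal Z\subseteq\R^m$. The maximum is over piecewise continuous paths in $J$ that keep $z$ in $\mathcal Z$. The monopoly reproduces a smooth equilibrium if, for every subgame $(t,x)$ with $t<T$, there is an initial vector $z(t)$ for which the outcome is the unique optimal path.\footnote{Paths that agree almost everywhere are identified. A monopolist who sets $N$ separate rates and reproduces a symmetric equilibrium still does so when restricted to equal rates, so that case is included.}
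\end{definition}

In this definition $\ell$, $\rho$, $g$ and $b$ may all be tailored to $B$. For the second property, fix the initial condition $(0,x)$ and a class $\mathcal B$ of bequest functions, each of which has a unique smooth equilibrium $u_B$. Let $v_B$ be the outcome from $(0,x)$. A \emph{smooth family} is a family $(B_a)$ in $\mathcal B$, indexed by a cube $[-1,1]^d$, such that $B_a$ and $u_{B_a}$ are smooth jointly in $a$ and their arguments.

\begin{definition}\label{def:gen}
A general monopoly with $m$ stocks consists of the following.
\begin{enumerate}
\item[(i)] A set of plans. Each plan $\pi$ has an extraction path $v^\pi:[0,T]\to(0,\infty)$, a payoff $\Phi(\pi)\in\R$ and terminal stocks $Z(\pi)\in\R^m$. None of these depends on $B$.
\item[(ii)] For each $B\in\mathcal B$, a real function $b_B$ on the range of $Z$ such that $\Phi(\pi)+b_B(Z(\pi))$ has a unique maximizer $\pi_B$.
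\end{enumerate}
It is stable if $a\mapsto Z(\pi_{B_a})$ is continuous for every smooth family. Its error on $[0,\tau]$ is
\[
\sup_{B\in\mathcal B}\ \sup_{0\le t\le\tau}\big|\log v^{\pi_B}(t)-\log v_B(t)\big|.
\]
We write $\Err_m(\tau)$ for the infimum of the error over stable general monopolies with $m$ stocks.
\end{definition}

Nothing is assumed about $\Phi$ and $Z$. Payoffs and dynamics that depend on time and on the stocks are allowed, and so are recursive utility, habits and unobserved controls. Only the state variables that enter the bequest are counted.

\section{Autonomous monopolies}\label{S:single}

For an autonomous monopoly, the first order condition expresses the discount factor at the date on which an outcome reaches the rate $u$ as a linear combination of $m$ fixed functions of $u$. The number of stocks is therefore at least the dimension of a space of functions determined by the outcomes. We show that this dimension is infinite unless the equilibrium is stationary.

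\begin{theorem}\label{th:single}
Let $X=(0,\infty)$, suppose that $\CI$ does not vanish identically on any open interval, and let $u$ be a smooth equilibrium with $u_x>0$. The following are equivalent.
\begin{enumerate}
\item[(i)] Some autonomous monopoly with finitely many stocks reproduces $u$.
\item[(ii)] The rule $u$ does not depend on time.
\item[(iii)] Some autonomous monopoly with one stock, the true dynamics $g(v)=-Nv$ and the true initial stock reproduces $u$.
\end{enumerate}
For given $L$ and $r>0$, these conditions hold for at most one bequest function, up to an additive constant.
\end{theorem}

\begin{proof}
Clearly (iii) implies (i). We prove that (i) implies (ii) in five steps.

\emph{Step 1. Consequences of optimality.} The first variation of the monopolist's payoff at an outcome $v$ gives
\begin{equation}\label{FOC}
e^{-\rho s}\ell'(v(s))+q\cdot g'(v(s))=0,
\end{equation}
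where $q=e^{-\rho T}\nabla b(z(T))$ is constant along the outcome. Moreover, if $\dot v(s_0)\ne0$ for some $s_0<T$, then $\rho\ne0$ and $\ell$ is not constant near $v(s_0)$. Otherwise, running $v$ backwards on a short interval starting at $s_0$ would give a different admissible path with the same payoff and the same $z(T)$, against uniqueness.

\emph{Step 2. Localization.} Let $G=u_t/(Nu_x)$, so that $\dot v=Nu_x(G-u)$. Differentiation of \eqref{PDE} shows that both $p=u_t$ and $p=u_x$ satisfy
\begin{equation}\label{lin}
p_t+f(u)p_x=-\big(f'(u)u_x+re_1'(u)\big)p.
\end{equation}
Hence $G_t+f(u)G_x=0$. We claim that $G$ is constant. Suppose instead that $dG\ne0$ on a nonempty open set $O\subset(0,T)\times X$.

Since $u_x>0$, we may shrink $O$ so that $\CI(u)\ne0$ on it. We may also assume that $G\ne u$ on $O$. For $r=0$ this follows from \eqref{Hotelling}. For $r>0$ we have $(\p_t+f\p_x)(G-u)=re_1\neq0$, so $G-u$ cannot vanish on an open set. Thus $\dot v\ne0$ on $O$. By Step 1, $\rho\ne0$, and after shrinking again, $\ell'(u)\ne0$ on $O$.

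Because $\dot v\neq0$, we may take $O$ to be a rectangle $J_0\times K$ in smooth coordinates $(u,I)$, where each level set of $I$ is an arc of one equilibrium trajectory. Write $t(u,I)$ for time in these coordinates. By \eqref{FOC}, $e^{-\rho t(u,I)}=-q(I)\cdot g'(u)/\ell'(u)$. Therefore
\begin{equation}\label{rank}
\dim\operatorname{span}\big\{e^{-\rho t(\cdot,I)}:I\in K\big\}\le m .
\end{equation}
This remains true if $J_0$ and $K$ are made smaller.

\emph{Step 3. The case $r=0$.} Here $G=-f(u)/N$, so $f'\ne0$ on $J_0$. In the coordinates $(t,u)$, the operator $\p_t+f\p_x$ is the derivative in $t$ at fixed $u$. By \eqref{lin} it sends $1/u_x$ to $f'(u)$. Hence, locally, $1/u_x=A(u)+f'(u)t$ for a smooth function $A$. By \eqref{Hotelling}, all the functions $t(\cdot,I)$ solve the linear equation
\[
\frac{dt}{du}=-\frac{A(u)+f'(u)\,t}{Nu\,\CI(u)}.
\]
Thus $t(u,I)=t(u,I_0)+\beta(I)E(u)$, where $\beta$ is injective and $E$ is a nonzero solution of the homogeneous equation. As $f'\ne0$, the function $E$ is strictly monotone. The functions $e^{-\rho\beta E}$ with distinct values of $\beta$ are then linearly independent, which contradicts \eqref{rank}.

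\emph{Step 4. The case $r>0$.} Let $w=\log n(u)-rt$. Then $w_t+fw_x=0$ and $w_x=-u_x/e_1$. The pair $(u,w)$ is a system of coordinates, in which $\p_t+f\p_x=-re_1\p_u$. So, locally, $G$ is a function of $w$ alone, with $G'(w)\ne0$. Along outcomes $\dot w=-(f+Nu)w_x=Nu\,\CI(u)\,u_x/e_1(u)$. Dividing by $\dot v$, we see that all the functions $w(\cdot,I)$ solve
\[
\frac{dw}{du}=\frac{H(u)}{G(w)-u},\qquad H(u)=\frac{u\,\CI(u)}{e_1(u)}\ne0 .
\]
With $\lambda=\rho/r\ne0$ we have $e^{\lambda w}=n(u)^{\lambda}e^{-\rho t}$. By \eqref{rank}, the functions $e^{\lambda w(\cdot,I)}$ span a space of finite dimension. This contradicts Lemma \ref{lem:rank} in Appendix \ref{AppA}.

\emph{Step 5. Stationarity.} We have shown that $u_t=\nu u_x$ for a constant $\nu$. Hence $u(t,x)=\widehat u(x+\nu t)$, with $\widehat u$ continuous and positive on $(\min\{0,\nu T\},\infty)$. If $\nu\ne0$, then $u$ has a positive lower bound on $[T/3,2T/3]\times(0,1]$. A small stock at time $T/3$ would then be exhausted before $2T/3$, contrary to the definition of a smooth equilibrium. So $\nu=0$, which is (ii).

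Now assume (ii), so that $u(t,x)=\varphi(x)$, and let $J=\varphi(X)$. Outcomes solve $\dot v=-\Psi(v)$, where $\Psi(v)=Nv\,\varphi'(\varphi^{-1}(v))>0$. Take any $\rho>0$ and define $\ell$ and $b$ by
\[
\ell'(v)=\exp\Big(-\rho\int\frac{dv}{\Psi(v)}\Big),\qquad b'(z)=\frac1N\,\ell'(\varphi(z)).
\]
Both are strictly concave. Along an outcome, $e^{-\rho s}\ell'(v(s))$ is constant and equal to $Ne^{-\rho T}b'(y(T))$. This is the first order condition of a strictly concave problem with $g(v)=-Nv$, and (iii) follows.

Finally, (ii) gives $f(\varphi)\varphi'=-re_1(\varphi)$, and $\varphi(0+)=0$ because small stocks are not exhausted. If $r>0$, then $\varphi^{-1}(u)=-\int_0^u f/(re_1)$. This determines $\varphi$, and hence $B'=n\circ\varphi$.
\end{proof}

\section{General monopolies}\label{S:all}

\subsection{Isoelastic oligopoly}\label{S:iso}
We call the game \emph{isoelastic} if $n(u)=Au^{-\varepsilon}$, with $A,\varepsilon>0$, and $\CI$ is a constant $c$. In this subsection $X=(0,\infty)$ and $c<1$. The inequality means that the fictitious stock of \cite{RZ} decreases. Put
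\[
k=N(1-c),\qquad \kappa=\frac c{1-c},\qquad \sigma=\frac r\varepsilon,
\]
\[
S(t)=e^{\sigma(T-t)},\qquad D(t)=\int_t^TS(s)\,ds,\qquad \Lambda(t)=\log\frac{D(0)}{D(t)}.
\]
Note that $\dot\Lambda=S/D$ and $k\kappa=Nc$.

Let $\mathcal B$ consist of the smooth functions with $B'>0>B''$, $B'(\infty)=0$ and $\liminf_{x\to0}x^\varepsilon B'(x)>0$. Equivalently, $\varphi$ is a smooth bijection of $(0,\infty)$, with $\varphi'>0$ and with $\varphi(x)/x$ bounded near $0$. We call such a function $\varphi$ \emph{admissible}.

Equation \eqref{PDE} reads $u_t-kuu_x=-\sigma u$. The characteristics that end at time $T$ cover $[0,T]\times X$ without crossing. Hence there is a unique smooth solution, given by
\begin{equation}\label{explicit}
u_B(t,y)=S(t)\varphi(\xi),\qquad y=\xi+kD(t)\varphi(\xi).
\end{equation}
Since $u_B(t,y)\le S(0)\varphi(y)=O(y)$ near $0$, the stock is never exhausted, and $u_B$ is a smooth equilibrium. Its derivative in the stock is $S\varphi'/(1+kD\varphi')>0$. For $t<T$ it follows that
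\begin{equation}\label{slope}
0<\p_yu_B(t,y)<\dot\Lambda(t)/k,\qquad 0<u_B(t,y)<y\,\dot\Lambda(t)/k .
\end{equation}
By \eqref{Hotelling} and \eqref{explicit}, the outcome $v=v_B$ satisfies
\begin{equation}\label{band}
\frac{\dot v}{v}=-\sigma-\kappa\,\theta(t)\,\dot\Lambda(t)\quad\text{with}\quad 0<\theta(t)<1,
\end{equation}
\begin{equation}\label{budget}
\xi(t):=x-N\int_0^tv(s)\,ds-\frac{kD(t)}{S(t)}\,v(t)>0 .
\end{equation}
Thus the growth rate of extraction lies in a band, and its level obeys a budget constraint. Equilibrium imposes no other restriction.

\begin{proposition}\label{prop:band}
Let the game be isoelastic with $c<1$ and $c\neq0$, and let $0<\tau<T$. A smooth positive function $v$ on $[0,\tau]$ is the restriction of $v_B$ for some $B\in\mathcal B$ if and only if it satisfies \eqref{band} and \eqref{budget} on $[0,\tau]$. If such functions $v_a(t)$ are smooth jointly in $t$ and $a\in[-1,1]^d$, the bequests can be chosen to form a smooth family.
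\end{proposition}

\begin{proof}
Necessity was shown above. Conversely, let $\phi=v/S$. From \eqref{band} and \eqref{budget},
\[
\dot\phi=-\kappa\theta\dot\Lambda\phi,\qquad \dot\xi=-Nv+kv+k\kappa\theta v=-Nc(1-\theta)v .
\]
These derivatives are nonzero and have the same sign. So $\varphi(\xi(t))=\phi(t)$ defines a smooth positive function with positive derivative on the compact interval $\xi([0,\tau])\subset X$. Extend it to an admissible $\varphi$ and let $B'=n\circ\varphi$. The function $y(t)=x-N\int_0^tv$ satisfies $y=\xi+kD\varphi(\xi)$. By \eqref{explicit}, $u_B(t,y(t))=v(t)$. Hence $y$ is the equilibrium stock, and $v=v_B$ on $[0,\tau]$.

For a family, first extend $v_a(t)$ smoothly to a slightly longer time interval, on which the strict inequalities persist. Fix $a_0$. For $a$ near $a_0$, the functions $\varphi_a$ are then defined and jointly smooth on a fixed compact interval $Y$ that contains $\xi_{a_0}([0,\tau])$ in its interior. Let $\bar\varphi$ be an admissible extension of $\varphi_{a_0}|_Y$. Let $\zeta$ be a smooth cutoff supported in the interior of $Y$ and equal to $1$ near $\xi_{a_0}([0,\tau])$. For $a$ close to $a_0$, the function $\bar\varphi+\zeta(\varphi_a-\varphi_{a_0})$ is admissible and agrees with $\varphi_a$ on $\xi_a([0,\tau])$. Convex combinations preserve these two properties, so a finite partition of unity on the cube gives a global smooth choice. Normalize by $B_a(1)=0$. The rules $u_{B_a}$ are jointly smooth by \eqref{explicit} and the Implicit Function Theorem.
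\end{proof}

When time is measured by $\Lambda$ and a trend is removed, the logarithms of the outcomes are therefore, up to their level, all the smooth functions with slope less than $|\kappa|/2$ in absolute value. On the other hand, the plan chosen by a general monopoly is determined by its $m$ terminal stocks, see Lemma \ref{lem:BU}. These facts lead to the following result, proved in Appendix \ref{AppB}.

\begin{theorem}\label{th:exact}
Let the game be isoelastic with $\CI<1$, and let $X$ and $\mathcal B$ be as above. For all $m\ge1$, $x>0$ and $0<\tau<T$,
\begin{equation}\label{main}
\Err_m(\tau)=\frac{|\CI|}{1-\CI}\,\frac{\Lambda(\tau)}{4m}.
\end{equation}
The infimum is attained by a smooth optimal control problem with logarithmic utility weighted by a function of time, dynamics linear in extraction, and increasing concave bequest functions $b_B$. The same problem, started with all stocks equal to $x$, works for every $x$.
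\end{theorem}

Since $\Lambda(\tau)\to\infty$ as $\tau\to T$, every stable monopoly has infinite error on the whole horizon when $\CI\ne0$. Proposition \ref{prop:nostab} in Appendix \ref{AppB} shows that the lower bound in \eqref{main} holds without stability for problems with a strictly concave Hamiltonian that does not depend on the stocks.

\subsection{General symmetric oligopoly}
Let now $L$ be any payoff satisfying (H1) and (H2), and let $X=\R$. Let $\mathcal B$ consist of the smooth functions with $B'>0\ge B''$ for which a smooth equilibrium exists. We check in Appendix \ref{AppC} that this equilibrium is unique, and we prove there the following dichotomy.

\begin{theorem}\label{th:general}
Let $X=\R$ and $\mathcal B$ be as just described, and fix $x$ and $0<\tau\le T$. If $\CI\equiv0$, then $\Err_1(\tau)=0$, and this is attained with the true dynamics. Otherwise there is $C>0$ such that $\Err_m(\tau)\ge C/m$ for all $m\ge1$.
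\end{theorem}

\begin{remark}
Suppose that the plans are the extraction paths themselves and that $Z$ is continuous in the uniform norm, as happens when the stocks solve a differential equation with smooth right hand side. A monopoly with zero error on $[0,T]$ is then automatically stable, because $Z(\pi_{B_a})=Z(v_{B_a})$. For such monopolies, Theorems \ref{th:exact} and \ref{th:general} exclude exact reproduction when $\CI\not\equiv0$, however $b_B$ is made to depend on $B$.
\end{remark}

\begin{remark}
The obstruction is due to Markov strategies. A symmetric interior open loop equilibrium satisfies $n(v(t))=e^{-r(T-t)}B'(y(T))$. For concave $B$ it is therefore the unique optimum of the monopoly with $\ell'=Nn$, $\rho=r$, $\dot z=-Nv$ and $b=B$, whatever the value of $\CI$.
\end{remark}

\section{Applications}\label{S:appl}

In an isoelastic game with $c<1$ and $c\ne0$, every $B$ in the class of Section \ref{S:iso} gives an equilibrium to which Theorem \ref{th:single} applies. That equilibrium is stationary exactly when $r>0$ and $\varphi(x)=\sigma x/k$. For every other bequest in the class, no autonomous monopoly reproduces it.

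\subsection{No externalities}
Let marginal utility be $(u^i)^{-\alpha}$, with $\alpha>(N-1)/N$. Then $\CI=(N-1)/(N\alpha)$ and
\[
\Err_m(\tau)=\frac{N-1}{N\alpha-N+1}\,\frac{\Lambda(\tau)}{4m}.
\]
For logarithmic utility and $r>0$, the exceptional bequest is $r^{-1}\log x$. Since $\Lambda(\tau)>\sigma\tau$, in this case $\Err_m(\tau)>(N-1)r\tau/(4m)$, however distant the horizon is. With five players, $r=0.05$ and twenty years of observations, this gives $\Err_m>1/m$. A logarithmic error of $0.01$ then requires more than one hundred stocks.

\subsection{Isoelastic demand}
Let $L=u^iAQ^{-q}$, where $Q=\sum_ju^j$ and $0<q<N$. Then $n(u)=AN^{-q}(1-q/N)u^{-q}$. Marginal revenue is decreasing in own extraction as long as it is positive, and it does not become positive again, so (H2) holds. We find\footnote{This value of $e_{-1}$ follows from the general formula for $E_{-i}$ in \cite[Section 6.1]{RZ}. It differs from the constant $k_1$ printed there.}
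\[
e_1(u)=\frac uq,\qquad e_{-1}(u)=-\frac u{N-q},\qquad \CI=\frac{N-1}{q(N-q)}.
\]
The index is never zero, so the lower bound of Theorem \ref{th:general} always applies. It is less than $1$ when $1<q<N-1$, and then Theorem \ref{th:exact} gives
\[
\Err_m(\tau)=\frac{N-1}{(q-1)(N-1-q)}\,\frac{\Lambda(\tau)}{4m}.
\]

\subsection{Cobb--Douglas externalities}
Let $L=(1-\alpha)^{-1}(u^i)^{1-\alpha}\prod_{j\ne i}(u^j)^{1-\beta}$, with $\alpha>0$, $\alpha\ne1$ and $\varepsilon=\alpha-(N-1)(1-\beta)>0$. The game is isoelastic, with
\[
\CI=\frac{N-1}{N}\,\frac{\beta-\alpha}{(1-\alpha)\varepsilon}.
\]
The index vanishes only for $\alpha=\beta$, when all players have the same payoff. By Theorem \ref{th:general}, this team problem is the only game of the family for which a stable monopoly with finitely many stocks has zero error.

\section{Conclusion}\label{S:concl}

Fictitious dynamics allow a monopoly to share the feedback rule of a symmetric oligopoly. They do not in general allow it to share the extraction paths. Under the hypotheses of Theorem \ref{th:single}, either the true dynamics already suffice or no finite number of fictitious stocks does. In the isoelastic games of Theorem \ref{th:exact}, the Competition Index gives the exact loss from summarizing the oligopoly by $m$ stocks. We have not determined the best approximation of a single equilibrium by autonomous monopolies, nor the exact value of $\Err_m$ when $\CI\ge1$ or when the game is not isoelastic.

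\appendix

\section{Technical results}\label{AppA}

\subsection{Verification}
The first lemma is a version of the sufficiency theorem of \cite{RMM}.

\begin{lemma}\label{lem:verif}
If $u$ is a smooth equilibrium, then $(u,\ldots,u)$ is a MPNE.
\end{lemma}

\begin{proof}
Fix $x_0\in X$ and let $V(t,x)=V_0(t)+\int_{x_0}^xn(u(t,\xi))\,d\xi$. The expression
\[
V_t-rV+L(u,\ldots,u)-Nu\,n(u)
\]
has derivative $n'(u)\big(u_t+f(u)u_x+re_1(u)\big)=0$ with respect to $x$. Its vanishing at $x_0$ is a linear differential equation for $V_0$, which we solve with $V_0(T)=B(x_0)$. The expression then vanishes everywhere, and $V(T,\cdot)=B$. If one player extracts $v(s)$ while the others follow $u$, then (H2) gives
\[
\frac d{ds}\big(e^{-rs}V(s,y(s))\big)+e^{-rs}L(v,u,\ldots,u)\le0,
\]
with equality when $v=u$. Integration over $[t,T]$ completes the proof.
\end{proof}

\subsection{A family of infinite rank}

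\begin{lemma}\label{lem:rank}
Let $H(u)$ and $G(w)$ be smooth, and suppose that $H$, $G'$ and $\delta=G(w)-u$ have no zeros on an open rectangle. Let $w(\cdot,I)$, $I\in K$, be solutions of $dw/du=H/\delta$ on a common open interval $J_0$, and suppose that the union of their graphs is a nonempty open subset of the rectangle. Then, for every $\lambda\ne0$, the functions $e^{\lambda w(\cdot,I)}$ span a space of infinite dimension.
\end{lemma}

\begin{proof}
Suppose that the span has a finite basis $\phi=(\phi_1,\ldots,\phi_d)$. Let $p$ be the least integer such that the vectors $\phi,\phi',\ldots,\phi^{(p)}$ are linearly dependent at every point of $J_0$. Then $1\le p\le d$. On some subinterval the first $p$ of them are independent, and there $\phi^{(p)}=\sum_{j<p}a_j(u)\phi^{(j)}$ with smooth coefficients. Every function $e^{\lambda w(\cdot,I)}$ solves this linear equation.

Let $\mathcal D=\p_u+(H/\delta)\p_w$ be the derivative along solutions, and let $R_j=\mathcal D^je^{\lambda w}$. Since the graphs fill an open set, on some smaller open rectangle we have
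\begin{equation}\label{relation}
R_p(u,w)=\sum_{j<p}a_j(u)R_j(u,w).
\end{equation}
Let $\mathcal R$ be the algebra of finite sums $\sum_i\alpha_i(u)\beta_i(w)$ with smooth factors on that rectangle. It contains $\delta$ and is closed under partial differentiation. As $\mathcal D\delta=-1+HG'/\delta$, induction gives $R_j=P_j/\delta^{2j-1}$ for $j\ge1$, where $P_j\in\mathcal R$, $P_1=\lambda He^{\lambda w}$ and
\[
P_{j+1}=-(2j-1)HG'P_j+\delta\big(\delta\,\p_uP_j+H\,\p_wP_j+(2j-1)P_j\big).
\]
Hence, modulo $\delta\mathcal R$, the function $P_p$ is a nonzero constant multiple of
\[
W=H(u)^p\,G'(w)^{p-1}e^{\lambda w}.
\]
Multiplying \eqref{relation} by $\delta^{2p-1}$ shows that $P_p\in\delta\mathcal R$. Therefore $W/\delta\in\mathcal R$. Now $W$ has no zeros and is a function of $u$ times a function of $w$, so $1/W\in\mathcal R$. It follows that $1/\delta\in\mathcal R$.

Consequently the matrices $\big(1/(G(w_i)-u_j)\big)_{i,j}$ have bounded rank. But $G$ is injective, so for distinct $w_i$ and distinct $u_j$ these are Cauchy matrices, and square Cauchy matrices of every size are nonsingular. This is a contradiction.
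\end{proof}

\subsection{Antipodal bequests}
We use the Borsuk--Ulam theorem \cite{Matousek} in the following form: a continuous map from the boundary of $[-1,1]^{m+1}$ to $\R^m$ takes the same value at some pair of points $a$ and $-a$.

\begin{lemma}\label{lem:BU}
Let $(B_a)$ be a smooth family indexed by $[-1,1]^{m+1}$. Suppose that
\[
\max_{0\le t\le\tau}\big|\log v_{B_a}(t)-\log v_{B_{-a}}(t)\big|\ge2\eta
\]
for every $a$ on the boundary of the cube. Then $\Err_m(\tau)\ge\eta$.
\end{lemma}

\begin{proof}
Take a stable monopoly with $m$ stocks. There is a boundary point $a$ for which the plans $\pi=\pi_{B_a}$ and $\pi'=\pi_{B_{-a}}$ satisfy $Z(\pi)=Z(\pi')$. Optimality of $\pi$ gives $\Phi(\pi)\ge\Phi(\pi')$, and optimality of $\pi'$ gives the opposite inequality. So $\pi'$ is also optimal for $b_{B_a}$, and $\pi'=\pi$ by uniqueness. By the triangle inequality, $v^\pi$ has error at least $\eta$ for one of the two bequests.
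\end{proof}

\section{Isoelastic oligopoly}\label{AppB}

Let $h=\Lambda(\tau)/m$ and $\mu=|\kappa|/2$, so that the right hand side of \eqref{main} is $\mu h/2$. The path through the middle of the band \eqref{band} is
\[
\bar v(t)=S(t)e^{-\kappa\Lambda(t)/2},\qquad 0\le t\le\tau .
\]
We extend $\bar v$ to a smooth positive function on $[0,T]$.

\begin{proof}[Proof of Theorem \ref{th:exact}]
\emph{Lower bound.} We may assume that $c\ne0$. Fix $0<\eta<\mu h/2$, and define $t_0,\ldots,t_m$ by $\Lambda(t_j)=jh$. Since $\mu h/(2\eta)>1$, there is a smooth function $\beta$ on $[0,1]$, equal to $0$ near $0$ and to $1$ near $1$, with $|\beta'|<\mu h/(2\eta)$. For $a=(a_0,\ldots,a_m)\in[-1,1]^{m+1}$, let
\[
\omega_a(t)=\eta\Big(a_j+(a_{j+1}-a_j)\,\beta\big(\Lambda(t)/h-j\big)\Big),\qquad t_j\le t\le t_{j+1},
\]
and let $v_a=C_0\,\bar v\,e^{\omega_a}$. These functions are jointly smooth, and $|\dot\omega_a|<\mu\dot\Lambda$. Hence \eqref{band} holds with $\theta=\frac12-\dot\omega_a/(\kappa\dot\Lambda)$. Condition \eqref{budget} holds for all $a$ if the constant $C_0>0$ is small. By Proposition \ref{prop:band}, the $v_a$ are the outcomes on $[0,\tau]$ of a smooth family $(B_a)$. Moreover,
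\begin{equation}\label{nodes}
\log v_a(t_j)=\log v_0(t_j)+\eta a_j,\qquad j=0,\ldots,m.
\end{equation}
Lemma \ref{lem:BU} gives $\Err_m(\tau)\ge\eta$. Now let $\eta$ increase to $\mu h/2$.

\emph{Upper bound.} We give the monopolist one stock for each of $m$ epochs of equal $\Lambda$--length. Let $\lambda_j=(j-\frac12)h$, and define $s_j$ by $\Lambda(s_j)=\lambda_j$, for $j=1,\ldots,m$. We first construct a smooth partition of unity $\chi_1,\ldots,\chi_m$ on $[0,T]$ such that
\begin{equation}\label{partition}
\sum_j\chi_j(t)\,e^{\mu|\Lambda(t)-\lambda_j|}\le e^{\mu h/2},\qquad 0\le t\le\tau .
\end{equation}
Put $\chi_1=1$ on $[0,s_1]$ and $\chi_m=1$ on $[s_m,T]$, where \eqref{partition} is clear. Choose a smooth odd function $\zeta:[-h/2,h/2]\to[-1,1]$, equal to $1$ near $h/2$, with $\zeta(d)\ge\tanh(\mu d/2)$ for $d\ge0$. On $[s_j,s_{j+1}]$, write $\Lambda(t)=jh+d$ and put $\chi_j=(1-\zeta(d))/2$ and $\chi_{j+1}=(1+\zeta(d))/2$. There the left hand side of \eqref{partition} equals
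\[
e^{\mu h/2}\big(\cosh\mu d-\zeta(d)\sinh\mu d\big).
\]
This is at most $e^{\mu h/2}$, because $\cosh\mu d-1=\tanh(\mu d/2)\sinh\mu d$.

Fix $B\in\mathcal B$, and regard $v_B$ as a function of the initial stock $x$ as well. Define
\[
q_j(x)=\frac{\bar v(s_j)}{v_B(s_j)},\qquad \widehat v(t,x)=\frac{\bar v(t)}{\sum_j\chi_j(t)q_j(x)} .
\]
By \eqref{band}, $\log(\bar v/v_B)$ is $\mu$--Lipschitz as a function of $\Lambda$ on $[0,\tau]$. Therefore, for $t\le\tau$,
\[
\sum_j\chi_je^{-\mu|\Lambda-\lambda_j|}\le\frac{v_B}{\widehat v}\le\sum_j\chi_je^{\mu|\Lambda-\lambda_j|}.
\]
The product of the two sums is at least $1$, by the Cauchy--Schwarz inequality. So \eqref{partition} gives $|\log\widehat v-\log v_B|\le\mu h/2$ on $[0,\tau]$.

It remains to make $\widehat v$ optimal. The derivative of the equilibrium stock with respect to $x$ is $\exp(-N\int\p_yu_B)\in(0,1]$. By \eqref{slope}, each $1/q_j$ thus has a positive derivative, bounded independently of $B$ and $x$, and tends to $0$ as $x\to0$. Also $q_j/q_i\le e^{\mu\Lambda(\tau)}$ for all $i,j$. From
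\[
\widehat v_x=\bar v\sum_j\chi_j\Big(\frac{q_j}{\sum_i\chi_iq_i}\Big)^2\Big(\frac1{q_j}\Big)'
\]
we obtain $0<\widehat v_x\le M$ on $[0,T]\times X$, with $M$ independent of $B$. Moreover, $\widehat v\to0$ uniformly in $t$ as $x\to0$.

Let $\gamma=1/(2MT)$ and consider the problem
\begin{equation}\label{optimal}
\max\ \int_0^T\bar v(t)\log v(t)\,dt+\sum_jb_j(z_j(T)),\qquad \dot z_j=-\gamma\chi_j(t)v,\quad z_j(0)=x,
\end{equation}
over continuous positive paths that keep all the stocks positive. Its running payoff and its dynamics do not depend on $B$. The terminal stocks of $\widehat v$ are
\[
Z_j(x)=x-\gamma\int_0^T\chi_j(t)\widehat v(t,x)\,dt .
\]
They satisfy $\frac12\le Z_j'\le1$ and $Z_j(0+)=0$, so each $Z_j$ is a diffeomorphism of $(0,\infty)$. Define $b_j$ by $b_j'(Z_j(x))=q_j(x)/\gamma$. As $q_j$ is positive and decreasing, $b_j$ is smooth, increasing and concave.

Problem \eqref{optimal} is then strictly concave. For every $x$, the path $\widehat v(\cdot,x)$ satisfies its first order condition $\bar v/v=\gamma\sum_j\chi_jb_j'(z_j(T))$, and so it is the unique optimum. Along a smooth family the numbers $q_j(x)$ vary continuously, and hence so do the $Z_j(x)$. The monopoly is therefore stable, and its error is at most $\mu h/2$.
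\end{proof}

The next result replaces stability by concavity. Its proof adapts Dudley's bound \cite{Dudley} on the sign patterns of a linear space of functions.

\begin{proposition}\label{prop:nostab}
In the setting of Theorem \ref{th:exact}, consider a general monopoly, not necessarily stable, with
\[
\Phi=\int_0^T\ell(t,v)\,dt,\qquad Z=z_0+\int_0^Tg(t,v)\,dt .
\]
Suppose that its plans are the continuous positive paths with $Z$ in a given open set, and that $\ell$, $g$ and $b_B$ are $\mathcal C^1$. Suppose also that, for each $B$, the Hamiltonian
\[
\mathcal H^B(t,u)=\ell(t,u)+\nabla b_B(Z(\pi_B))\cdot g(t,u)
\]
is strictly concave in $u$. Then its error on $[0,\tau]$ is at least the right hand side of \eqref{main}.
\end{proposition}

\begin{proof}
Suppose that the error is less than some $\eta<\mu h/2$. Take the family $(B_a)$ of the previous proof, and let $u_j=v_0(t_j)$. By the first order condition and strict concavity, $\mathcal H^B_u(t_j,u_j)$ has the sign of $v^{\pi_B}(t_j)-u_j$. For $B=B_a$ and $a_j=\pm1$, this sign is $a_j$, by \eqref{nodes}.

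The $m+1$ vectors $g_u(t_j,u_j)\in\R^m$ satisfy a relation $\sum_j\nu_jg_u(t_j,u_j)=0$ with $\nu\ne0$. So $\sum_j\nu_j\mathcal H^B_u(t_j,u_j)$ does not depend on $B$. However, if $a_j=\sign\nu_j$, this sum is positive for $B_a$ and negative for $B_{-a}$, a contradiction.
\end{proof}

\section{General symmetric oligopoly}\label{AppC}

Here $X=\R$. Let
\[
U(t,w)=n^{-1}(e^{w+rt}),\qquad A(t,w)=\int_t^Tf(U(s,w))\,ds .
\]
The substitution $u=U(t,w)$ turns \eqref{PDE} into $w_t+f(U(t,w))w_x=0$, with final value $\psi=\log B'-rT$. A smooth solution is constant along each of its characteristics, which therefore exists on all of $[0,T]$. Hence
\begin{equation}\label{char}
w\big(t,\xi-A(t,\psi(\xi))\big)=\psi(\xi),
\end{equation}
and the curves in \eqref{char} cover $[0,T]\times\R$. This proves uniqueness. Conversely, suppose that $\psi$ is smooth and bounded, and that the derivative of $\xi\mapsto\xi-A(t,\psi(\xi))$ has a positive lower bound. Then \eqref{char} defines a bounded smooth solution, which is a smooth equilibrium.

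\begin{proof}[Proof of Theorem \ref{th:general}]
If $\CI\equiv0$, then \eqref{Hotelling} and the final condition give $e^{-rt}n(v_B(t))=e^{-rT}B'(y(T))$. This is the first order condition of the strictly concave problem with
\[
\Phi=\int_0^Te^{-rt}\ell(v)\,dt,\qquad \ell'=Nn,\qquad Z=x-N\int_0^Tv\,dt,\qquad b_B=e^{-rT}B .
\]
This monopoly is stable and has zero error.

Suppose now that $\CI(\bar u)\ne0$. Let $\varsigma$ be its sign, and let $\bar w=\log n(\bar u)$ and $\Delta(u)=Nu+f(u)$. Choose $t_1\in(0,\tau)$ and $\eta_0>0$ such that
\[
\varsigma\Delta(U(t,w))\ge\eta_0\qquad\text{for } 0\le t\le t_1,\ |w-\bar w|\le\eta_0 .
\]
On $[0,T]\times[\bar w-\eta_0,\bar w+\eta_0]$, let $M\ge1$ be an upper bound for $|A_w|$, and let $\mu_0>0$ be a lower bound for $|\p_w\log U|=e_1(U)/U$. Put $\delta=\min\{\eta_0/t_1,\eta_0/(4M)\}$. None of these constants depends on $m$.

Divide $[0,t_1]$ into $m+1$ intervals of length $h=t_1/(m+1)$. For $j=0,\ldots,m$, let $\beta_j$ be a smooth function with values in $[0,1]$ and integral $h/2$, supported in the interior of the $j$th interval. For $a\in[-1,1]^{m+1}$ and $t\in[0,t_1]$, define
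\[
\omega_a(t)=\bar w+\frac{\varsigma\delta}2\sum_j(1+a_j)\int_0^t\beta_j,\qquad v_a(t)=U(t,\omega_a(t)),
\]
\[
y_a(t)=x-N\int_0^tv_a,\qquad \xi_a(t)=y_a(t)+A(t,\omega_a(t)).
\]
Then $0\le\varsigma\dot\omega_a\le\delta$ and $|\omega_a-\bar w|\le\eta_0$. Also $\dot\xi_a=-\Delta(v_a)+A_w\dot\omega_a$, so $\varsigma\dot\xi_a\le-3\eta_0/4$.

We may therefore define $\psi_a(\xi_a(t))=\omega_a(t)$, and extend $\psi_a$ to $\R$ by a constant on each side. The result is smooth jointly in $(a,\xi)$, since $\omega_a$ is constant near $0$ and near $t_1$. Moreover,
\[
-\frac1{3M}\le\psi_a'\le0 .
\]
Hence $\xi\mapsto\xi-A(t,\psi_a(\xi))$ has derivative at least $2/3$. The bequests given by $B_a'=e^{\psi_a+rT}$ and $B_a(0)=0$ are increasing and concave, and by \eqref{char} they form a smooth family in $\mathcal B$. By \eqref{char} again, $u_{B_a}(t,y_a(t))=v_a(t)$. So $v_{B_a}=v_a$ on $[0,t_1]$.

If $|a_j|=1$, the increments of $\omega_a$ and $\omega_{-a}$ over the $j$th interval differ by $\delta h/2$. At one end of that interval we then have $|\omega_a-\omega_{-a}|\ge\delta h/4$, and hence $|\log v_a-\log v_{-a}|\ge\mu_0\delta h/4$. Lemma \ref{lem:BU} gives
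\[
\Err_m(\tau)\ge\frac{\mu_0\delta\,t_1}{8(m+1)}\ge\frac{\mu_0\delta\,t_1}{16\,m}. \qedhere
\]
\end{proof}

\end{document}
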